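\documentclass{amsart}
\usepackage{amssymb}

\newcommand{\re}{\mathbb{R}}
\newcommand{\cpx}{\mathbb{C}}
\newcommand{\eps}{\epsilon}
\newcommand{\mc}[1]{\mathcal{#1}}
\DeclareMathOperator{\cdeg}{cdeg}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Sharp Tolerance Bounds]{Bilevel Polynomial Programs and Sharp Tolerance Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Global methods for bilevel polynomial programs accept a lower level point once it is optimal up to a tolerance $\eps$. Nie, Wang and Ye asked how to choose $\eps$ so that the relaxed value $F_\eps$ is close to the true value $F^*$. This paper answers the question. For bounded programs of degree $d$, with $n$ upper level variables, $p$ lower level variables and a continuous value function, we prove $F^*-F_\eps=O(\eps^{1/B})$ with $B=(4d)^{np+n+p}$. No constraint qualification is needed, and the number of constraints is arbitrary. The power $np+n+p$ is exact for all $n$ and $p$, already for box constraints. The product $np$ also gives a lower bound for the number of variables in exact single level reformulations and, under the exponential time hypothesis, for the exponent in the running time of every algorithm. Finally, we find the exact power of $d$ for any number of quantifier blocks: sets defined with blocks of sizes $k_1,\ldots,k_\omega$ are delimited by polynomials of degree at most $(2d)^{K}$, where $K=\prod(k_i+1)$, and degree $d^K$ can be necessary.
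\end{abstract}

\maketitle

\section{Introduction}

The subject of this paper is the \emph{bilevel polynomial program} (BPP)
\begin{equation}\label{bpp}
(P):\left\{
\begin{aligned}
F^*:=\inf_{x\in\re^n,\,y\in\re^p}\ & F(x,y)\\
\text{s.t.}\quad & G_i(x,y)\ge 0,\ i=1,\ldots,m_1,\\
& y\in S(x).
\end{aligned}\right.
\end{equation}
Here $S(x)$ consists of the global minimizers of the lower level program
\begin{equation}\label{low}
v(x):=\min_{z\in Z(x)}f(x,z),\qquad
Z(x):=\{z\in\re^p\mid g_j(x,z)\ge0,\ j=1,\ldots,m_2\}.
\end{equation}
The functions $F,f,G_i,g_j$ are real polynomials of total degree at most $d$, where $d\ge2$ and $n,p\ge1$. An equation is counted as two inequalities. As in \cite{NWY}, the program is called \emph{simple} (an SBPP) if $Z(x)$ is a fixed set $Z$. Put
\[
\xi:=(G_1,\ldots,G_{m_1},g_1,\ldots,g_{m_2}),\qquad
\mc U:=\{(x,y)\mid \xi(x,y)\ge0\},
\]
and let $X$ be the projection of $\mc U$ to the $x$-space. We always assume that $(P)$ is feasible, and that $\mc U$ and $\bigcup_{x\in X}Z(x)$ are bounded.

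\subsection{Background}

If \eqref{low} is nonconvex, it cannot be replaced by its optimality conditions \cite{Mirrlees}. Global methods must therefore compare $y$ with distant lower level points. Mitsos, Lemonidis and Barton \cite{MLB} do this by a bounding scheme. Jeyakumar, Lasserre, Li and Pham \cite{JLLP} approximate $v$ by polynomials. Nie, Wang and Ye \cite{NWY} combine Fritz John conditions with the exchange technique, and their approach is developed further in \cite{NWYZ,NYZ}. In computations, such methods accept $y$ when it is optimal up to some $\eps>0$. The relevant quantity is then
\begin{equation}\label{Feps}
F_\eps:=\inf\{F(x,y)\mid (x,y)\in\mc U,\ f(x,y)\le v(x)+\eps\}.
\end{equation}
The algorithm in \cite{NWY} also requires $y$ to be a Fritz John point of \eqref{low}. Let $F^*_\eps$ be the value of \eqref{Feps} with this extra requirement, so that
\[
F_\eps\le F_\eps^*\le F^*.
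\]
If $v$ is continuous on $X$, as it is for every SBPP, compactness gives $F_\eps\to F^*$ as $\eps\to0$ (cf.~\cite{LXY}). It was asked in \cite[\S6.1]{NWY} how to select $\eps$ so that $F_\eps$ is guaranteed to be close to $F^*$.

Several known results bear on this question. For single level programs in $k$ variables, the worst H\"older exponent is $1/d^{\Theta(k)}$; see Koll\'ar \cite{Kollar} and Basu and Mohammad-Nezhad \cite{BM}. An explicit H\"older exponent for the map $S$ is given in \cite[Theorem~2.3]{JLLP}. Li, Mordukhovich, Nghia and Pham \cite{LMNP} give explicit error bounds for semi-infinite polynomial systems. They assume a constraint qualification, and their exponents deteriorate with the number of constraints. Quantifier elimination \cite{BPR,Renegar} yields an exponent $1/d^{O(np)}$ for \eqref{Feps}, with an unspecified constant. On the negative side, Beck, Bienstock, Schmidt and Th\"urauf \cite{BBST} show that very small violations of lower level constraints can change the solution greatly. Bolte, Le, Pauwels and Vaiter \cite{BLPV} prove that BPPs are $\Sigma_2^p$-hard. These results do not tell whether the true order is $d^{\Theta(n+p)}$, as for a single level program in $(x,y)$, or something much larger.

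\subsection{From tolerances to exponents}

Suppose $v$ is continuous on $X$. The \emph{tolerance exponent} of $(P)$ is the infimum of all $\lambda>0$ such that
\[
F^*-F_\eps=O(\eps^{1/\lambda})\quad\text{as }\eps\to0.
\]
It is the number of digits of lower level accuracy that are needed for each correct digit of $F^*$. Let $\Lambda(n,p,d)$ be its supremum over all such BPPs, with any number of constraints. Throughout the paper,
\begin{equation}\label{N}
N:=np+n+p=(n+1)(p+1)-1 .
\end{equation}
This number has a simple meaning. As $\eps$ varies, the optimal $x$ in \eqref{Feps} moves along a curve in $\re^n$. Along a curve, $n$ lower level minimizers $z^1,\ldots,z^n$ can stay tied. The vector $(x,y,z^1,\ldots,z^n)$ has $N$ coordinates, and each coordinate can contribute a factor of order $d$.

\subsection{Contributions}

The main results are the following.

\begin{itemize}
\item For all $n,p$ and all $d\ge4n+4$,
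\[
2\Big\lfloor\frac{d}{2n+2}\Big\rfloor^{N}\ \le\ \Lambda(n,p,d)\ \le\ (4d)^N .
\]
Thus $\Lambda(n,p,d)$ has the exact order $d^{\,np+n+p}$ for fixed $n,p$. The upper bound holds for every $d\ge2$ and for general BPPs. The lower bound comes from an SBPP with box constraints, and it also holds for $F^*_\eps$.

\item For every $d\ge 2$, we have $\Lambda(n,p,d)=d^{\Theta(np)}$ when $n\le p$ and $p\ge5$. For integer data of $\tau$ bits, an error of at most $\eta$ is guaranteed by a tolerance with $(\tau+\log(1/\eta))\,d^{O(np)}$ digits. The product $np$ cannot be lowered. For convex lower level programs, the tolerance exponent is at most $(4d)^{n+2p}$.

\item The product $np$ also limits methods that use no tolerance. Exact single level reformulations with rational data of degree $d^{O(1)}$ need $\Omega(np)$ variables. Under the exponential time hypothesis, no algorithm solves SBPPs in time $d^{o(np)}$.

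\item For sets defined with quantifier blocks of sizes $k_1,\ldots,k_\omega$, the classical degree bound is $d^{O(k_1)\cdots O(k_\omega)}$ \cite{BPR}. We prove that the worst degree of the polynomials delimiting such a set lies between $d^K$ and $\frac12(2d)^K$, where $K=\prod_i(k_i+1)$.
\end{itemize}

Section~\ref{sc:pre} collects some facts on algebraic curves and critical values. Section~\ref{sc:simple} proves the lower bounds for SBPPs, and Section~\ref{sc:general} proves the upper bounds for general BPPs. Section~\ref{sc:qe} treats quantifier blocks and single level reformulations. Section~\ref{sc:con} compares the results with earlier ones.

\section{Preliminaries}\label{sc:pre}

\noindent{\bf Notation.}
We write $\re[w]_d$ for the real polynomials in $w$ of degree at most $d$. The symbol $e_i$ denotes the $i$th unit vector, $\|\cdot\|$ the Euclidean norm, and $\conv$ the convex hull. For a locally Lipschitz function $\phi$, the set $\partial\phi$ is its Clarke generalized gradient. Logarithms have base $2$. A \emph{curve of degree at most $B$} is the zero set of a nonzero polynomial in $\cpx[\eps,\gamma]$ of total degree at most $B$.

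\subsection{Semialgebraic functions}

We use the following standard facts \cite{BCR}. Sets defined by first order formulas over $\re$ are semialgebraic. A semialgebraic set has finitely many connected components, and they are semialgebraically path connected. A semialgebraic family of nonempty sets has a semialgebraic selection. A semialgebraic function on an open set is analytic outside the zero set of a nonzero polynomial.

We say that a semialgebraic function $\phi$ on an open interval has \emph{degree at most $B$} if finitely many curves of degree at most $B$ cover its graph. By the identity theorem, the graph over any interval of analyticity then lies on one such curve.

\begin{lemma}\label{lm:deg}
\begin{itemize}
\item[(i)] If $\phi:(0,1)\to\re$ is bounded and has degree at most $B$, then $|\phi(\eps)-\phi(0^+)|=O(\eps^{1/B})$.
\item[(ii)] Let $(\eps,M)\mapsto\phi_M(\eps)$ be semialgebraic on $I\times(M_0,\infty)$, where $I$ is an open interval. Suppose each $\phi_M$ has degree at most $B$, and $\phi_M$ converges pointwise to $\phi:I\to\re$ as $M\to\infty$. Then $\phi$ has degree at most $B$.
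\end{itemize}
\end{lemma}

\begin{proof}
(i) For small $\eps>0$ we have $P(\eps,\phi(\eps))=0$, where $\deg P\le B$ and $\eps$ does not divide $P$. Hence $|P(0,\phi(\eps))|=O(\eps)$. The nonzero polynomial $P(0,\cdot)$ vanishes at $\phi(0^+)$ to order at most $B$, and the estimate follows.

(ii) The limit $\phi$ is semialgebraic. Let $I'$ be an interval on which it is analytic. The function $\phi_M(\eps)$ is analytic outside the zero set of some nonzero $Q(\eps,M)$. Choose a nondegenerate compact interval $I''\subset I'$ on which the leading coefficient of $Q$ in $M$ has no zero. For large $M$, the function $\phi_M$ is analytic on $I''$. So $P_M(\eps,\phi_M(\eps))=0$ on $I''$, for some $P_M$ of degree at most $B$ whose coefficient vector has norm one. Let $P\ne0$ be an accumulation point of $P_M$ as $M\to\infty$. Then $P(\eps,\phi(\eps))=0$ on $I''$, and hence on $I'$.
\end{proof}

\subsection{Critical values}

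The next lemma needs no nondegeneracy assumption. Its point is that multipliers affect only the constant in the base, and not the power of $d$.

\begin{lemma}\label{lm:crit}
Let $F,q_1,\ldots,q_r\in\re[w]_d$, where $w=(w_1,\ldots,w_k)$. Let $\Gamma\subseteq\cpx^2$ be the set of pairs $(\eps,F(w))$ such that $w\in\cpx^k$ and, for some $\mu\in\cpx^r$,
\begin{equation}\label{kkt}
q_1(w)=\cdots=q_r(w)=\eps,\qquad \nabla F(w)+\sum_{i=1}^r\mu_i\nabla q_i(w)=0 .
\end{equation}
Then finitely many curves of degree at most $(4d)^k$ cover $\Gamma$.
\end{lemma}

\begin{proof}
In \eqref{kkt} one can always choose $\mu$ with at most $k$ nonzero entries. By considering the finitely many subfamilies of the $q_i$, we may assume $r\le k$.

The set $\Gamma$ is constructible. If $(\eps,\gamma)\in\Gamma$, then $\gamma$ is a critical value of the polynomial $F+\sum_i\mu_i(q_i-\eps)$ in $(w,\mu)$. A polynomial has finitely many critical values, so $\dim\Gamma\le1$. Thus $\Gamma$ differs by a finite set from a reduced curve $C$, which may be empty.

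A general line $\eps=\alpha\gamma+\beta$ meets $\Gamma$ in exactly $\deg C$ points. Their second coordinates are the values of $F$ on
\[
V:=\Big\{(w,\mu)\ \Big|\ q_i=\alpha F+\beta\ (i=1,\ldots,r),\ \ \nabla F+\sum_i\mu_i\nabla q_i=0\Big\}.
\]
Since $F$ takes finitely many values on $V$, it is constant on each irreducible component. So $\deg C$ is at most the number of these components.

The equations of $V$ have degree at most $d$ in $w$ and at most one in $\mu$. Hence $V$ is a Zariski open subset of a linear section of $\mathbb P^k\times\mathbb P^r$, embedded by the forms of bidegree $(d,1)$. The embedded variety has degree $\binom{k+r}{k}d^k\le(4d)^k$. By B\'ezout's inequality \cite[Example~8.4.2]{Fulton}, the number of irreducible components of a linear section is at most this degree.
\end{proof}

\section{Simple bilevel polynomial programs}\label{sc:simple}

This section proves the lower bounds. The classical examples for single level programs use a chain $w_{j+1}=w_j^d$, with one variable for each link (cf.~\cite{Kollar}). In a bilevel program, the same lower level variables can serve in $n$ different chains, one for each competing minimizer. Reusing variables under a universal quantifier is an old idea in the theory of quantifier elimination \cite{DH}.

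\subsection{The exact power of the degree}

To reach the power $N$, no variable can be spent on selecting a chain. We therefore place the chains in disjoint slabs of the same box.

\begin{theorem}\label{th:box}
Let $d\ge4n+4$ and $\kappa:=\lfloor d/(2n+2)\rfloor$. There is an SBPP of degree at most $d$, with a linear objective $F$ and with only box constraints on $x$ and on $z$, such that
\[
F^*-F_\eps\ \ge\ F^*-F^*_\eps\ \ge\ c\,\eps^{1/(2\kappa^N)}
\]
for some $c>0$ and all small $\eps>0$.
\end{theorem}

\begin{proof}
Let $x\in[0,\frac12]^n$, $Z:=[-2n,1]\times[0,1]^{p-1}$ and $F:=-y_1$. Put $D:=\kappa^{p+1}$ and $x_{n+1}:=0$. The slabs $W_i:=\{z\in Z\mid |z_1+2i|<1\}$, $i=0,\ldots,n$, are disjoint. Define
\[
q_0:=\sum_{j=1}^{p-1}(z_{j+1}-z_j^\kappa)^2+(x_1-z_p^\kappa)^2 .
\]
At a zero of $q_0$ we have $z_1^{\kappa^p}=x_1$. So $q_0>0$ outside $W_0$. Moreover, $q_0(x,\cdot)$ has a zero in $Z$ for every $x$.

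For $i=1,\ldots,n$, write $(\zeta_0,\zeta_1,\ldots,\zeta_p):=(x_i,\,z_1+2i,\,z_2,\ldots,z_p)$, and define
\[
\sigma_i:=\sum_{j=1}^p(\zeta_j-\zeta_{j-1}^\kappa)^2,\qquad
q_i:=A\sigma_i+x_{i+1}^2-\zeta_p^{2\kappa},
\]
where $A$ is chosen as follows. If $L_0$ is a Lipschitz constant of $t^\kappa$ on $[-2n,2n+1]$, then
\[
|\zeta_j-x_i^{\kappa^j}|\le|\zeta_j-\zeta_{j-1}^\kappa|+L_0|\zeta_{j-1}-x_i^{\kappa^{j-1}}| .
\]
By induction, $|\zeta_p^\kappa-x_i^D|\le L\sqrt{\sigma_i}$ for a constant $L$. Thus $\zeta_p^{2\kappa}\le2x_i^{2D}+2L^2\sigma_i$. With $A:=2L^2+1$, we get
\begin{equation}\label{qi}
q_i\ \ge\ \sigma_i+x_{i+1}^2-2x_i^{2D}\qquad\text{for all }z\in Z.
\end{equation}
Outside $W_i$ we have $\sigma_i\ge 9/16>2x_i^{2D}$, and so $q_i>0$. At the point of $W_i$ where $\sigma_i=0$, we have $q_i=x_{i+1}^2-x_i^{2D}$. The lower level objective is
\[
f:=q_0\,q_1\cdots q_n,\qquad \deg f\le2\kappa(n+1)\le d .
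\]

First we show $F^*=0$. By \eqref{qi}, $f(0,\cdot)\ge0$ on $Z$, so $(0,0)$ is feasible. Suppose $(x,y)$ is feasible and $y_1>0$. Then $q_1,\ldots,q_n$ are positive at $(x,y)$, so $v(x)=f(x,y)\ge0$. Since $q_0(x,\cdot)$ has a zero, we get $v(x)=0$ and $q_0(x,y)=0$. Hence $x_1=y_1^{\kappa^p}>0$. On $W_i$, the polynomial $f$ has the sign of $q_i$. So $v(x)=0$ forces $x_{i+1}\ge x_i^D$ for $i=1,\ldots,n$. This gives $x_{n+1}>0$, a contradiction.

Next, for small $t>0$, let
\[
y_j:=t^{\kappa^{j-1}},\qquad x_1:=t^{\kappa^p},\qquad x_{i+1}:=2x_i^D\quad(1\le i<n).
\]
Then $q_0(x,y)=0$. Thus $f(x,y)=0$ and $y$ is a local minimizer of \eqref{low}; in particular, it is a Fritz John point. By \eqref{qi}, we have $q_i\ge0$ on $Z$ for $i<n$, and $q_n\ge-2x_n^{2D}$. All factors of $f$ are bounded, so
\[
f(x,y)-v(x)\le Cx_n^{2D}=C't^{2\kappa^pD^n}=C't^{2\kappa^N},
\]
with $C,C'$ independent of $t$. Since $F(x,y)=-t$, the theorem follows.
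\end{proof}

The points $y$ in this proof are local minimizers of \eqref{low}. So the rate cannot be improved by adding local optimality conditions of any order.

\subsection{Programs of fixed degree}

The second construction works for every $d\ge2$. Suppose $\ell:=p-2n-1\ge1$, and put
\begin{equation}\label{E}
D:=d^{\ell},\qquad E:=(D+1)^n>d^{\,n(p-2n-1)} .
\end{equation}
The lower level variable is $z=(s,r,a)\in\re^n\times\re^n\times\re^{\ell+1}$, and $Z$ is defined by
\[
s\ge0,\quad \sum_{i=1}^ns_i\le1,\quad r=a_\ell\, s,\quad 0\le a_0\le1,\quad a_j=a_{j-1}^d\ \ (j=1,\ldots,\ell).
\]
For a constant $\theta\in[0,1]$, put $x_{n+1}:=\theta$ and consider
\begin{equation}\label{exm}
\left\{
\begin{aligned}
\min\ & -x_1\quad\text{s.t.}\quad x\in[0,1]^n,\quad y=0,\quad y\in S(x),\\
& f(x,z):=\sum_{i=1}^n\big(s_ix_{i+1}-(D+1)r_ix_i\big)+Da_0a_\ell .
\end{aligned}\right.
\end{equation}
For an SBPP and a finite grid $Z'\subseteq Z$, the \emph{grid relaxation} minimizes $F$ over all $(x,y)\in\mc U$ such that $y$ is a Fritz John point and $f(x,y)\le f(x,z)$ for $z\in Z'$. These are the upper level subproblems of \cite[Algorithm~3.1]{NWY}.

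\begin{theorem}\label{th:fixed}
For the SBPP \eqref{exm}, the following hold.
\begin{itemize}
\item[(i)] The optimal value is $F^*=-\theta^{1/E}$.
\item[(ii)] If $\theta=0$, then $F^*-F_\eps\ge F^*-F^*_\eps\ge\eps^{1/E}$ for all $\eps\in[0,1]$.
\item[(iii)] There is an SBPP, with one more variable at each level, for which every grid relaxation with value greater than $F^*-\eta$ uses at least $\frac12\eta^{-E/2}$ points, for each $\eta\in(0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
(i) For fixed $a$, the objective is affine in $s$ on $Z$. So it is minimized at $s=0$ or at some $s=e_i$. For $s=0$, its minimum over $a$ is $0$. For $s=e_i$, it equals $x_{i+1}-(D+1)x_ia_0^D+Da_0^{D+1}$, which is smallest at $a_0=x_i$. Hence
\[
v(x)=\min\big\{0,\ x_2-x_1^{D+1},\ \ldots,\ x_{n+1}-x_n^{D+1}\big\}.
\]
Since $f(x,0)=0$, feasibility means that $x_{i+1}\ge x_i^{D+1}$ for all $i$. The largest feasible $x_1$ is $\theta^{1/E}$.

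(ii) The point $y=0$ satisfies the Karush--Kuhn--Tucker conditions of \eqref{low} for every $x\in[0,1]^n$. For $t\in[0,1]$, let $x_i(t):=t^{(D+1)^{i-1}}$. Then $v(x(t))=-t^E$, and the upper level objective equals $-t$. Take $t=\eps^{1/E}$.

(iii) Let $\theta=0$. Add an upper level variable $x_0\in[0,1]$ and a lower level variable $b\in[0,1]$. Add $(b-x_0)^2$ to $f$, and replace the constraint $y=0$ by $y=(0,x_0)$. We still have $F^*=0$, and $y$ is still a Fritz John point. A grid point excludes the upper level choice $(x_0,x(\eta))$ only if its coordinate $b$ satisfies $(b-x_0)^2<\eta^E$. This must happen for every $x_0\in[0,1]$, which requires at least $\frac12\eta^{-E/2}$ points.
\end{proof}

\begin{remark}\label{rm:np}
Suppose $n\le p$ and $p\ge5$. We may use only $n':=\min\{n,\lfloor(p-1)/4\rfloor\}$ upper level variables and keep the others in $[0,1]$. Then $n'\ge n/8$ and $p-2n'-1\ge2p/5$. So Theorem~\ref{th:fixed} holds with $E\ge d^{\,np/20}$.
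\end{remark}

\subsection{Running time}

By the sparsification lemma \cite{IPZ}, the exponential time hypothesis (ETH) gives $c_0>0$ with the following property: satisfiability of 3-CNF formulas with at most $V$ variables and at most $V$ clauses cannot be decided in time $2^{c_0V}V^{O(1)}$. The next proof uses the familiar device of storing Boolean variables as digits.

\begin{theorem}\label{th:eth}
Assume ETH. There is $c>0$ such that, for each fixed $d\ge2$, no algorithm computes $F^*$ within $1/9$ for all SBPPs with integer data of degree at most $d$, in time $d^{\,cnp}$ times a polynomial in the input size. This holds even if $F=-f$, $n\le p\le11n$, and there are $O(p)$ constraints.
\end{theorem}

\begin{proof}
Let $\beta:=\lfloor\log d\rfloor$, $b:=2^\beta$ and $k:=\lceil\sqrt{V/\beta}\,\rceil$. We may assume $k\ge d$, and that there are exactly $k^2\beta$ Boolean variables and $k^2\beta$ clauses, each with three literals. Arrange the variables in a $k\times k$ array of groups of size $\beta$. An assignment is then a $k\times k$ matrix of digits in $\{0,\ldots,b-1\}$. Reading each row in base $b$, we identify it with an integer vector in $[0,b^k-1]^k$. A literal is false exactly when the digit in some position $(i,j)$ belongs to some nonempty set $T$.

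The lower level selects a clause by three $0/1$ vectors of lengths $k,k,\beta$, each with sum one. The third vector is omitted if $\beta=1$. Every function of the selected clause is a multilinear polynomial in these vectors, of degree at most $d$. For each of the three literals of this clause, with data $(i,j,T)$, there are lower level variables $s,t,\delta,r\in\re^k$, $(\pi_0,\ldots,\pi_{b-1})\in\re^b$ and $a\in\re$. They are subject to
\begin{gather*}
s=e_i,\qquad t=e_j,\qquad \delta\in\{0,\ldots,b-1\}^k,\qquad a=\sum_{h=1}^kb^{h-1}\delta_h,\qquad r=as,\\
\pi\in\{0,1\}^b,\qquad \sum_h\pi_h=1,\qquad \pi_h\le \mathbf 1_T(h),\qquad \sum_hh\pi_h=t^T\delta .
\end{gather*}
These are $O(k)$ polynomial constraints of degree at most $d$. They say that $a$ encodes a row that would make the literal false if it were placed in row $i$.

The upper level variables are $x,x'\in\re^k$, with $0\le x_i\le b^k-1$ and $x_i'=x_i^2$. Let $f$ be the sum, over the three literals, of
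\[
s^Tx'-2r^Tx+a^2=(x_i-a)^2 .
\]
Let $F:=-f$, so that $-F^*$ is the maximum of $v$.

If $x$ encodes a satisfying assignment, then every clause has a true literal. Its term is at least one, so $F^*\le-1$. Suppose instead that the formula is unsatisfiable. Round any $x$ to a nearest integer vector. The lower level can select a clause violated by this assignment and use the rounded rows, which gives $f\le3/4$. So $F^*\ge-3/4$. An error of $1/9$ separates the two cases.

Finally, $n=2k$ and $2k\le p\le21k$. Since $\log d\le2\beta$ and $k^2\le4V/\beta$, we have $d^{\,np}\le2^{336V}$. Take $c:=c_0/336$.
\end{proof}

This bound is optimal up to the constant $c$. With slack variables and sums of squares, the $O(p)$ constraints at each level become a single equation. The existence of a feasible point with $F\le\gamma$ is then a sentence with two quantifier blocks of size $O(p)$ and a bounded number of polynomials. It can be decided in time $d^{O(p^2)}=d^{O(np)}$ times a polynomial in the bit size \cite[Theorem~14.14]{BPR}. A single level program of the same size needs only the factor $d^{O(n+p)}$.

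\section{General bilevel polynomial programs}\label{sc:general}

We now allow $Z(x)$ to depend on $x$. The constraints at both levels may be arbitrarily degenerate.

\subsection{The upper bound}

Multiplier rules with several copies of the lower level variable go back to John \cite{John} and Mirrlees \cite{Mirrlees}. They were used for error bounds in \cite{LMNP}. To get the exact power, we combine such a rule with Lemma~\ref{lm:crit} and show that $n$ copies are enough.

\begin{theorem}\label{th:upper}
For the BPP \eqref{bpp}, let $B:=(4d)^N$, with $N$ as in \eqref{N}.
\begin{itemize}
\item[(i)] The function $\eps\mapsto F_\eps$ has degree at most $B$ on $(0,\infty)$.
\item[(ii)] If $v$ is continuous on $X$, then $0\le F^*-F^*_\eps\le F^*-F_\eps=O(\eps^{1/B})$.
\item[(iii)] If $f(x,\cdot)$ is convex and all $g_j(x,\cdot)$ are concave for every $x\in\re^n$, then (i) and (ii) hold with $B=(4d)^{n+2p}$.
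\end{itemize}
\end{theorem}

\begin{proof}
(i) After adding redundant constraints, we may assume that
\[
G_1=\rho^2-\|(x,y)\|^2,\qquad g_1=\rho^2-\|z\|^2
\]
for some large $\rho$. After adding a constant to $f$, we may assume $v\ge0$ on $X$. Neither change affects $F_\eps$. The function $F_\eps$ is finite and semialgebraic. By the identity theorem, it suffices to bound its degree on a bounded open interval $I$, with $\inf I>0$, on which it is analytic.

\smallskip\noindent\emph{Step 1: reduction to Lipschitz problems.}
For $M>0$, put
\[
h_0:=f-\frac{g_1}{M},\qquad h_j:=-Mg_j-\frac{g_1}{M}\ \ (j=1,\ldots,m_2),\qquad
v_M(x):=\min_{z\in\re^p}\max_jh_j(x,z).
\]
The function $h_1$ is coercive in $z$ and independent of $x$. So minimizers exist and are locally bounded in $x$, and $v_M$ is locally Lipschitz on $\re^n$.

Let $x\in X$. Evaluating at a point of $S(x)$ gives $v_M(x)\le v(x)$. If $z_M$ attains $v_M(x)$, then $f(x,z_M)$ and all $-Mg_j(x,z_M)$ are at most $v_M(x)+\rho^2/M$. As $M\to\infty$, the points $z_M$ therefore stay bounded and accumulate only in $Z(x)$. It follows that $v_M(x)\to v(x)$.

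For $L>0$ and $\eps\in I$, define
\begin{equation}\label{pen}
\phi_{M,L}(\eps):=\min\big\{F(x,y)\ \big|\ -L\xi_i(x,y)\le\eps\ \ \forall i,\quad f(x,y)-v_M(x)\le\eps\big\}.
\end{equation}
The feasible set is compact. If $M$ is large, it contains a fixed feasible point of $(P)$, for all $L$ and all $\eps\in I$. As $L\to\infty$, compactness shows that $\phi_{M,L}(\eps)$ converges to
\[
\phi_M(\eps):=\min\{F(x,y)\mid(x,y)\in\mc U,\ f(x,y)-v_M(x)\le\eps\}.
\]
Since $v_M\le v$ on $X$, we have $\phi_M(\eps)\ge F_\eps$. Since $v_M\to v$ pointwise, we have $\limsup_M\phi_M(\eps)\le F_{\eps'}$ for $0<\eps'<\eps$. As $F_\eps$ is continuous on $I$, we get $\phi_M(\eps)\to F_\eps$. By Lemma~\ref{lm:deg}(ii), applied twice, it remains to show that $\phi:=\phi_{M,L}$ has degree at most $B$ for fixed $M$ and $L$.

\smallskip\noindent\emph{Step 2: a multiplier rule.}
Let $\mc D(x)$ be the set of vectors $\sum_j\pi_j\nabla_xh_j(x,z)$, where $z$ attains $v_M(x)$ and
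\begin{equation}\label{pi}
\pi\ge0,\quad\sum_j\pi_j=1,\quad\sum_j\pi_j\nabla_zh_j(x,z)=0,\quad
\pi_j\big(h_j(x,z)-v_M(x)\big)=0\ \ \forall j.
\end{equation}
The function $\max_jh_j-v_M$ is nonnegative, and it vanishes at $(x,z)$ when $z$ attains $v_M(x)$. If $v_M$ is differentiable at $x$, it follows that $(\nabla v_M(x),0)$ is a convex combination of the gradients of the active $h_j$. Thus $\nabla v_M(x)\in\mc D(x)$. The map $\mc D$ has a closed graph, and $\partial v_M(x)$ is the convex hull of the limits of nearby gradients \cite[Theorem~2.5.1]{Clarke}. Hence $\partial v_M(x)\subseteq\conv\mc D(x)$ for all $x$.

Let $(x,y)$ solve \eqref{pen}. The Fritz John rule for Lipschitz programs \cite[Theorem~6.1.1]{Clarke} gives $\zeta\in\partial v_M(x)$ and multipliers $\lambda_0,\lambda_i,\lambda\ge0$, not all zero, such that
\begin{equation}\label{fj}
\lambda_0\nabla F-\sum_i\lambda_iL\nabla\xi_i+\lambda\big(\nabla f-(\zeta,0)\big)=0\quad\text{at }(x,y).
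\end{equation}
The multipliers of inactive constraints are zero. By Carath\'eodory's theorem, $\zeta$ is a convex combination $\sum_{k=1}^s\theta_k\zeta^k$ of affinely independent vectors $\zeta^k\in\mc D(x)$. In particular, $s\le n+1$. Let $(z^k,\pi^k)$ be the pair in \eqref{pi} that produces $\zeta^k$.

Put $w:=(x,y,z^1,\ldots,z^s)$. Let $q_\nu\in\re[w]_d$ run through the polynomials
\[
-L\xi_i(x,y)\qquad\text{and}\qquad f(x,y)-h_j(x,z^k),
\]
with multipliers $\mu_\nu$ equal to $\lambda_i$ and $\lambda\theta_k\pi^k_j$, respectively. Then \eqref{pi} and \eqref{fj} give
\begin{equation}\label{lift}
\lambda_0\nabla_wF+\sum_\nu\mu_\nu\nabla_wq_\nu=0,\qquad q_\nu(w)=\eps\ \text{ whenever }\mu_\nu>0 .
\end{equation}
The vector $(\lambda_0,\mu)$ is nonnegative and nonzero.

\smallskip\noindent\emph{Step 3: variation of $\eps$.}
Select all these data semialgebraically in $\eps$. After removing finitely many points from $I$, we get intervals on which $s$ is constant, the data are differentiable, and the supports of all multipliers, including the $\pi^k$, are constant. Fix such an interval, and let a dot denote the derivative in $\eps$. Multiplying \eqref{lift} by $\dot w$ gives
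\[
\lambda_0\dot\phi+\sum_\nu\mu_\nu=0 .
\]
Hence $\lambda_0>0$, and we may take $\lambda_0=1$.

If $s\le n$, then $w$ has at most $n+p+np=N$ coordinates. Apply Lemma~\ref{lm:crit} to the $q_\nu$ with $\mu_\nu>0$. It shows that $\phi$ has degree at most $B$ on the interval.

Suppose $s=n+1$. Differentiate the identities $h_j(x,z^k)=v_M(x)$ for $j$ in the support of $\pi^k$, and sum them with weights $\pi^k_j$. By \eqref{pi}, we get
\[
(\zeta^k)^T\dot x=\frac{\mathrm d}{\mathrm d\eps}v_M(x),\qquad k=1,\ldots,n+1 .
\]
The $\zeta^k$ are affinely independent in $\re^n$, so $\dot x=0$. Thus $x$ equals a constant $\bar x$ on the interval. The $y$-part of \eqref{fj}, together with the active constraints, is then a system \eqref{kkt} in the $p$ variables $y$. Its objective is $F(\bar x,y)$, and its constraints are among $-L\xi_i(\bar x,y)$ and $f(\bar x,y)-v_M(\bar x)$. By Lemma~\ref{lm:crit}, $\phi$ has degree at most $(4d)^p\le B$ on the interval. This proves (i).

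(ii) If $v$ is continuous on $X$, then $F_\eps\to F^*$. Apply (i) and Lemma~\ref{lm:deg}(i).

(iii) In this case $\max_jh_j(x,\cdot)$ is strictly convex, so its minimizer is unique. The set $\mc D(x)$ is then convex, and we can take $s=1$. The vector $w$ has $n+2p$ coordinates.
\end{proof}

Theorems~\ref{th:box}, \ref{th:fixed} and \ref{th:upper}, together with Remark~\ref{rm:np}, give the main result.

\begin{cor}\label{cor:main}
\begin{itemize}
\item[(i)] If $d\ge4n+4$, then $2\lfloor d/(2n+2)\rfloor^N\le\Lambda(n,p,d)\le(4d)^N$.
\item[(ii)] If $d\ge2$, $n\le p$ and $p\ge5$, then $d^{\,np/20}\le\Lambda(n,p,d)\le d^{\,9np}$.
\end{itemize}
\end{cor}

\subsection{Selecting the tolerance}

The constant in Theorem~\ref{th:upper}(ii) depends on the program. For integer data, a tolerance can be fixed in advance by a standard elimination argument. We use the following case of \cite[Theorem~14.16]{BPR}. Consider a formula with one block of $k$ quantified variables and with $\ell$ free variables. Suppose it involves at most $2^\tau$ integer polynomials, of degree at most $D$ and with coefficients of at most $\tau$ bits. Then it has a quantifier free equivalent with at most $(2^\tau D)^{O(k\ell)}$ integer polynomials, of degree $D^{O(k)}$ and with coefficients of $\tau D^{O(k\ell)}$ bits.

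\begin{prop}\label{pr:rule}
There is an absolute constant $C$ with the following property. Suppose $v$ is continuous on $X$, the coefficients in \eqref{bpp} are integers of at most $\tau$ bits, $m_1+m_2\le2^\tau$, and $\|(x,y)\|\le2^\tau$ on $\mc U$. If $0<\eta\le\frac12$ and
\begin{equation}\label{rule}
\log(1/\eps)\ \ge\ \big(\tau+\log(1/\eta)\big)\,d^{\,Cnp},
\end{equation}
then $F^*-F_\eps\le\eta$.
\end{prop}

\begin{proof}
Put $\tau':=\tau+\log(1/\eta)$. Choose a rational $\gamma\in[F^*-\eta,F^*)$ with $\tau'd^{O(n+p)}$ bits. Let $T$ be the set of all real $\eps$ for which some $(x,t)\in\re^{n+1}$ satisfies both
\begin{gather*}
\exists y:\ (x,y)\in\mc U,\quad F(x,y)\le\gamma,\quad f(x,y)\le t+\eps,\\
\forall z:\ z\in Z(x)\ \Rightarrow\ f(x,z)\ge t .
\end{gather*}
The function $f-v$ is continuous and positive on the compact set $\mc U\cap\{F\le\gamma\}$. So $T$ is empty, or $T=[\eps^*,\infty)$ with $\eps^*>0$. If $\eps\notin T$, then $F_\eps\ge\gamma$.

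Eliminate $y$ and $z$ separately. This gives polynomials of degree $d^{O(p)}$ with $\tau'd^{O(np)}$ bits. Then eliminate $(x,t)$. The endpoint $\eps^*$ is a root of a nonzero integer polynomial whose coefficients have $\tau'd^{O(np)}$ bits. Cauchy's bound on roots gives $\log(1/\eps^*)\le\tau'd^{O(np)}$.
\end{proof}

The rule \eqref{rule} is optimal up to the constant $C$. Indeed, the program \eqref{exm} with $\theta=0$ has $\tau=O(p\log d)$. By Theorem~\ref{th:fixed}(ii) and Remark~\ref{rm:np}, it requires $\log(1/\eps)\ge d^{\,np/20}\log(1/\eta)$.

\section{Quantifier blocks and single level reformulations}\label{sc:qe}

A bilevel program has two blocks of variables, and $N+1=(n+1)(p+1)$. This section shows that the same product gives the exact power of $d$ for any number of blocks. No boundedness or closedness is assumed.

\subsection{A projection theorem}

Let $\mc P$ be a finite family of real polynomials. A \emph{cell} of $\mc P$ is a connected component of a set on which each member of $\mc P$ has a prescribed sign in $\{-,0,+\}$. The \emph{cell degree} $\cdeg(A)$ of a semialgebraic set $A$ is the least $D$ such that $A$ is a union of cells of a family of degree at most $D$. The boundary of $A$ then lies in the zero sets of the nonzero members of this family. The complement of $A$ has the same cell degree. Every quantifier free description of $A$ needs degree at least $\cdeg(A)$.

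We use the discriminant of several forms \cite[\S3]{NieDisc}. Let $D\ge2$ and $1\le r\le k+1$. There is a nonzero homogeneous polynomial $\Delta_r$, with rational coefficients, in the coefficients of $r$ forms of degree $D$ in $z_0,\ldots,z_k$. It vanishes whenever the forms have a common nonzero root at which their gradients are linearly dependent. It is invariant under $SL_{k+1}$, and
\[
\deg\Delta_r=(k+1)\binom{k}{r-1}D^{r-1}(D-1)^{k-r+1}.
\]
For $r=k+1$ it is the resultant. We apply $\Delta_r$ to polynomials in $z=(z_1,\ldots,z_k)$ by homogenizing them to degree $D$.

Suppose $q_1,\ldots,q_r\in\re[a,z]_D$, where $a$ is a vector of parameters. The coefficient of $z^\alpha z_0^{D-|\alpha|}$ in the homogenization of $q_i$ has degree at most $D-|\alpha|$ in $a$. By invariance under diagonal matrices, each monomial of $\Delta_r$ has the same total weight in each of $z_0,\ldots,z_k$. This weight is $D\deg\Delta_r/(k+1)$. Therefore
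\begin{equation}\label{iso}
\deg_a\Delta_r(q_1,\ldots,q_r)\le\binom{k}{r-1}D^{k+1}\le2^{k-1}D^{k+1}.
\end{equation}
The next proof perturbs the constraints and keeps all coefficients of the perturbed discriminants. Such perturbations are taken from \cite{BPR,Canny}.

\begin{prop}\label{pr:proj}
Let $A\subseteq\re^\ell\times\re^k$ be a union of cells of a family of degree at most $D$, where $D\ge2$ and $k\ge1$. Then the projection of $A$ to $\re^\ell$ is a union of cells of a family of degree at most $2^{k-1}D^{k+1}$. If the first family has rational coefficients, the second can be chosen to have them too.
\end{prop}

\begin{proof}
It suffices to treat a single cell $A$. After changing signs, it is a component of the set where $P_i(a,z)=0$ for $i\in I$ and $P_j(a,z)>0$ for $j\in J$. With parameters $\delta$ and $\sigma$, let $q_1,\ldots,q_m$ list the polynomials
\[
\sigma\pm P_i\ \ (i\in I),\qquad P_j-\delta\ \ (j\in J),\qquad 1\pm\delta z_l\ \ (l=1,\ldots,k).
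\]
Let $T$ run through the nonempty subsets of $\{1,\ldots,m\}$ with at most $k+1$ elements. Choose $h_1,\ldots,h_m\in\re[z]_D$ with rational coefficients, such that $\Delta_{|T|}((h_i)_{i\in T})\ne0$ for all $T$. Put
\[
R_T(a;\delta,\sigma,\zeta):=\Delta_{|T|}\big((q_i+\zeta h_i)_{i\in T}\big).
\]
The leading coefficient of $R_T$ in $\zeta$ is a nonzero constant. Let $\mc Q\subseteq\re[a]$ consist of all coefficients of the $R_T$ as polynomials in $(\delta,\sigma,\zeta)$. By \eqref{iso}, its members have the required degree.

Let $a(t)$, $0\le t\le1$, be a continuous semialgebraic path in a cell of $\mc Q$, and suppose $(a(0),z^0)\in A$. We must show that $a(1)$ lies in the projection of $A$.

Substitute $\zeta=\sigma^L$, where $L\ge2$ exceeds the degrees of all $R_T$ in $\sigma$. Distinct monomials remain distinct. Along the path, each coefficient is either identically zero or nowhere zero. Hence, uniformly in $t$,
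\[
R_T(a(t);\delta,\sigma,\sigma^L)=\sigma^{\alpha}\Big(\delta^{\beta}\big(c_T(t)+O(\delta)\big)+O(\sigma)\Big),
\]
where $\alpha,\beta$ depend on $T$, and $c_T$ is continuous and nowhere zero. Fix $\delta>0$ so small that every $c_T(t)+O(\delta)$ stays away from zero, $\delta\|z^0\|<1$, and $P_j(a(0),z^0)>\delta$ for $j\in J$. For all small $\sigma>0$, no $R_T$ vanishes along the path.

Consider the compact semialgebraic set
\[
Y_\sigma:=\big\{(t,z)\in[0,1]\times[-2/\delta,2/\delta]^k\ \big|\ q_i(a(t),z)+\sigma^Lh_i(z)\ge0\ \ \forall i\big\}.
\]
For small $\sigma$, it contains $(0,z^0)$, and at each of its points $z$ is interior to the box. Since no $R_T$ vanishes, at most $k$ constraints are active at any point, and their gradients in $z$ are linearly independent. By the implicit function theorem, the projection $Y_\sigma\to[0,1]$ is an open map. The component $Y'_\sigma$ containing $(0,z^0)$ is compact and relatively open. So its image is all of $[0,1]$.

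Along some sequence $\sigma\to0$, the sets $Y'_\sigma$ converge in the Hausdorff metric. The limit is compact and connected, contains $(0,z^0)$, and contains a point with $t=1$. On it, $P_i=0$ for $i\in I$ and $P_j\ge\delta$ for $j\in J$. Its image under $(t,z)\mapsto(a(t),z)$ therefore lies in $A$.
\end{proof}

\begin{theorem}\label{th:qe}
Let $k_1,\ldots,k_\omega\ge1$ and $K:=\prod_{i=1}^\omega(k_i+1)$. Consider the sets
\[
A=\big\{a\in\re^\ell\ \big|\ (Q_1z^1\in\re^{k_1})\cdots(Q_\omega z^\omega\in\re^{k_\omega})\ \Theta(a,z^1,\ldots,z^\omega)\big\},
\]
where the quantifiers $Q_i$ alternate and $\Theta$ is a Boolean combination of sign conditions on polynomials of degree at most $d$.
\begin{itemize}
\item[(i)] Always $\cdeg(A)\le\frac12(2d)^K$. If all $k_i=1$, then $\cdeg(A)\le d^K$.
\item[(ii)] For every such quantifier prefix, there is $\Theta$ with $\ell=2$ and $\cdeg(A)\ge d^K$.
\end{itemize}
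\end{theorem}

\begin{proof}
(i) Remove the blocks from the inside by Proposition~\ref{pr:proj}, passing to complements for universal blocks. A block of size $k$ changes the bound $D$ into $D'=2^{k-1}D^{k+1}$. We have $2D'\le(2D)^{k+1}$, and $D'=D^2$ if $k=1$.

(ii) By induction on $\omega$, we construct a formula that is equivalent to $b\ge a^{d^K}$ for $a,b\in[0,1]$, and whose first block is restricted to the unit cube. This restriction uses only linear conditions, which can be moved into $\Theta$. For $\omega=0$, take the formula $b\ge a^d$.

Let $\Phi(a,b)$ be the formula for the blocks $k_2,\ldots,k_\omega$, and let it express $b\ge a^E$. Put $k:=k_1$, $x_0:=a$ and $x_{k+1}:=b$. For $a,b\in[0,1]$, each of the formulas
\[
(\exists x\in[0,1]^k)\ \bigwedge_{i=0}^k\Phi(x_i,x_{i+1}),\qquad\quad
(\forall x\in[0,1]^k)\ \bigvee_{i=0}^k\Phi(x_i,x_{i+1})
\]
is equivalent to $b\ge a^{E^{k+1}}$. For the second one, note that a chain with $x_{i+1}<x_i^E$ for all $i$ exists exactly when $b<a^{E^{k+1}}$.

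If $\omega\ge2$, the $k+1$ copies of $\Phi$ must share their variables. Suppose $Q_1=\exists$. Then $\Phi(a,b)$ has the form $(\forall z\in[0,1]^{k_2})\,\mathbf Q\,\Theta'(a,b,z,\ldots)$, where $\mathbf Q$ stands for the remaining blocks. The conjunction above is equivalent to
\[
(\forall z\in\re^{k_2})\ \mathbf Q\ \bigwedge_{i=0}^k\Big[z-2ie_1\in[0,1]^{k_2}\ \Rightarrow\ \Theta'(x_i,x_{i+1},z-2ie_1,\ldots)\Big],
\]
because each $z$ satisfies at most one premise. The case $Q_1=\forall$ is dual. This completes the induction.

The boundary of the resulting set contains an arc of the irreducible curve $b=a^{d^K}$. A nonzero polynomial with infinitely many zeros on this curve has degree at least $d^K$.
\end{proof}

\subsection{Single level reformulations}

The methods in \cite{NWY,NWYZ,NYZ} are designed to avoid additional variables. The next result shows how many variables an exact reformulation needs. It uses no hypothesis from complexity theory.

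\begin{cor}\label{cor:single}
Let $n\le p$ and $p\ge5$. There is an SBPP with rational data of degree at most $d$ that has the following property. Suppose a single level program in $k$ variables has the same optimal value. Let its data be rational polynomials of degree at most $D$, where $D\ge2$, and allow any Boolean combination of constraints. Then
\[
(k+1)\log(2D)\ \ge\ \frac{np}{20}\,\log d .
\]
\end{cor}

\begin{proof}
Take \eqref{exm} with $\theta=\frac12$, adjusted as in Remark~\ref{rm:np}. Its optimal value is $-2^{-1/E}$. By Eisenstein's criterion, this number has degree $E\ge d^{\,np/20}$ over $\mathbb Q$. The optimal value of the single level program is a boundary point of the set of its objective values. By Proposition~\ref{pr:proj}, it is a root of a nonzero rational polynomial of degree at most $(2D)^{k+1}$.
\end{proof}

Thus reformulations of degree $d^{O(1)}$ need $\Omega(np)$ variables, even if disjunctions are allowed. Reformulations in the variables $(x,y)$ alone need a degree that is exponential in $n$.

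\section{Conclusions and discussions}\label{sc:con}

The worst tolerance exponent of a BPP has the order $d^{\,np+n+p}$, and the rule \eqref{rule} for selecting $\eps$ is optimal up to the constant $C$. This answers the question in \cite[\S6.1]{NWY}. By Theorem~\ref{th:upper}(iii), the product $np$ is caused by nonconvexity of the lower level program.

All bounds here concern the worst case, so they are consistent with the fast convergence observed in \cite{NWY}. The constant in the base of Corollary~\ref{cor:main}(i) is not determined. For fixed $d$, we have proved $\Lambda(n,p,d)=d^{\Theta(np)}$ only when $n\le p$.

\subsection{Comparison with effective \L ojasiewicz inequalities}

Let $\phi,\psi$ be continuous semialgebraic functions on a compact set $A\subseteq\re^k$, with $\phi^{-1}(0)\subseteq\psi^{-1}(0)$. Suppose $A$ and the two graphs have quantifier free descriptions of degree at most $d$. It is proved in \cite{BM} that $|\psi|^B\le C|\phi|$ for some $C$, with $B=(8d)^{2(k+7)}$. Proposition~\ref{pr:proj} improves this to
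\[
B=2^{k-1}d^{k+1}.
\]
Indeed, the image of $(\phi,\psi)$ has cell degree at most this number. For $t\ne0$ in $\psi(A)$, let $(s,t)$ be a point of the image with the least $|s|$. Then $s\ne0$, so $(s,t)$ is a boundary point. Hence $P(s,t)=0$ for one of finitely many polynomials $P$ with $\deg P\le B$ and $P(0,\cdot)\ne0$. This gives $c|t|^B\le|P(0,t)|\le C|s|$ for small $|t|$, and compactness handles the other values of $t$.

The power $k+1$ is exact. To see this, take $A=\{w\in[0,1]^k\mid w_{j+1}=w_j^d,\ j<k\}$, $\psi=w_1^{1/d}$ and $\phi=w_k^d$.

\subsection{Comparison with quantifier elimination}

The upper bounds in \cite{BPR,Renegar} and the lower bound constructions in \cite{BD,DH} leave a gap in the power of $d$ that is exponential in the number of blocks. Theorem~\ref{th:qe} closes this gap for the cell degree. For $\omega$ alternating scalar quantifiers, the worst cell degree is exactly $d^{2^\omega}$.

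Our upper bound describes a set by connected components of sign conditions, whereas \cite{BPR,Renegar} produce quantifier free formulas. For one free variable, the two descriptions need the same degree, by Thom's lemma \cite{BCR}. For several free variables, we do not know whether a quantifier free formula of degree $O(d)^K$ always exists.

\end{document}
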